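# The Mean Geodesic of Geodesics under Isotropic Landmark Noise: A Cube Root Threshold and a Parity Effect for Many Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For planar shapes with $k$ landmarks that move along a geodesic and are observed with isotropic Gaussian noise of level $\sigma$, we ask whether the two mean geodesics of Huckemann (2011a) equal the true geodesic. The mean geodesic of shapes always does. The Ziezold mean of individually fitted geodesics need not. Take two observations per individual and let $k\to\infty$, with $\sigma$ decaying at most polynomially, a shape change $O(\sigma)$ and $k\sigma^3\to\lambda<\infty$. There is a sharp threshold for $\lambda$, equal to $\sqrt\pi$ if the change is $o(\sigma)$. Below it, the mean is eventually exactly the true geodesic. Above it, there are eventually exactly two means, and both are wrong. If $k\sigma^4\to\infty$ while $\sigma$ and the shape change vanish, the distance of every mean from the true shapes tends to $\pi/8$. With $m$ observations, $k\to\infty$, $k\sigma^2\to r\in(0,\infty)$ and vanishing shape change, this distance tends to $0$ if $m$ is even, but to $\pi/4$ if $m$ is odd and $r\ge 3m^2$.

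*AMS Subject Classification:* Primary 62R30; Secondary 62H11, 53C22

## 1 Introduction

This paper studies whether averaging geodesics fitted to noisy planar shapes returns the geodesic that generated them. Huckemann (2011a) introduced two mean geodesics on Kendall's planar shape space. The *mean geodesic of shapes* is the first geodesic principal component (GPC) of all shapes pooled. The *mean geodesic of geodesics* is obtained by fitting a first GPC to each individual and then taking a Ziezold mean in the space of geodesics. The latter underlies his test for common geodesics, in which geodesics through two early observations of a leaf are compared with GPCs of many later observations. He proved that the sample means converge to the population means, and remarked that the two population means may differ. Neither seems to have been compared with the true geodesic of a perturbation model.

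For mean shapes this comparison is classical. In the model of Goodall (1991) with isotropic Gaussian errors in the plane, the Procrustes mean is the true shape at every noise level (Kent and Mardia, 1997), and so are the intrinsic and Ziezold means (Le, 1998). Known failures involve anisotropic errors (Kent and Mardia, 1997), three-dimensional shapes (the simulations of Huckemann, 2011b) or other quotient spaces (Devilliers et al., 2017; Miolane et al., 2017). One would therefore expect the planar isotropic model to be harmless for geodesics too.

This is true for the mean geodesic of shapes and false for the mean geodesic of geodesics. For many landmarks and brief time intervals we find two separate causes of failure.

The first is that the Ziezold distance chooses between the two orientations of a geodesic. This creates a cut locus. Cut loci are known to lower the Hessian of a Fréchet function (Hotz and Huckemann, 2015; Hotz et al., 2024). Here the effect is strong enough to split the mean in two, at a noise level of order $k^{-1/3}$ whose constant we determine.

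The second is that the first GPC of an odd number of widely and equally spaced shapes circles around their center instead of passing through it. This matters already at noise of order $k^{-1/2}$. As a result, a third observation per individual can turn an exactly correct mean into a wrong one.

Section 2 introduces the model, describes geodesics by their poles and treats the mean geodesic of shapes. Section 3 gives the threshold and the bias for two observations, and Section 4 gives the parity effect. Consequences for inference are drawn in Section 5, and Section 6 discusses the scope of the results. The proof of the threshold is in the appendix.

## 2 The Two Mean Geodesics in a Perturbation Model

Throughout, $k\ge3$ and $N=k-1$. Vectors are columns, $z^*$ is the conjugate transpose, and $e_1,\dots,e_N$ is the standard basis of $\mathbb C^N$. The letters $\xi,\xi_1,\xi_2$ denote independent real standard normal variables.

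**Geodesics of planar shapes.** A centered configuration is a vector $0\ne z\in\mathbb C^N$. Its shape $[z]$ is the corresponding point of $\Sigma_2^k=\mathbb CP^{N-1}$. Unit vectors are called pre-shapes, and the distance of their shapes is $\arccos|z^*z'|$.

A *pre-geodesic* is a pair $(x,v)$ of unit vectors with $x^*v=0$. It determines the geodesic $\{[x\cos t+v\sin t]:t\in\mathbb R\}$. All geodesics arise in this way, and two pre-geodesics give the same geodesic exactly when they differ by a common phase and the right action of $O(2)$ (Huckemann and Hotz, 2009). Two shapes at a distance in $(0,\pi/2)$ lie on exactly one geodesic.

Let $\rho([z],\gamma)$ be the distance from a shape to a geodesic. A *first GPC* of finitely many shapes minimizes the sum of their squared distances $\rho^2$. The *Ziezold distance* $\delta(\gamma,\gamma')$ is the least Euclidean distance between pre-geodesics of $\gamma$ and $\gamma'$.

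**Poles.** Call the orthonormal vectors
$$a=\frac{x+iv}{\sqrt2},\qquad b=\frac{x-iv}{\sqrt2}$$
the *poles* of the geodesic. The geodesic is the equator of the two-sphere of shapes that they span.

**Lemma 2.1.** *Let $\gamma,\gamma'$ have poles $a,b$ and $a',b'$, and let $z$ be a pre-shape. Then*
$$\cos\rho([z],\gamma)=\frac{|a^*z|+|b^*z|}{\sqrt2},\qquad \delta(\gamma,\gamma')^2=4-2K(\gamma,\gamma'),$$
*where $K=\max(K_+,K_-)$, $K_+=|a^*a'|+|b^*b'|$ and $K_-=|a^*b'|+|b^*a'|$.*

*Proof.* The first formula follows from $x\cos t+v\sin t=(e^{-it}a+e^{it}b)/\sqrt2$. The map $(x,v)\mapsto(a,b)$ is a Euclidean isometry. Under it, the common phase and $SO(2)$ together multiply $a$ and $b$ by arbitrary separate phases, and $v\mapsto-v$ exchanges $a$ and $b$. This gives the second formula. ∎

Define the *offset* $\theta(\gamma)=\rho([e_1],\gamma)$, and put $\varsigma(\gamma)=\big||a^*e_1|-|b^*e_1|\big|/\sqrt2$. Bessel's inequality gives $\varsigma\le\sin\theta$.

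Note that $K$ is a norm of the $2\times2$ matrix $(a,b)^*(a',b')$. On a rank one matrix $(a,b)^*(c_1e_1,c_2e_1)$ this norm equals
$$\frac{|c_1|+|c_2|}{\sqrt2}\cos\theta(\gamma)+\frac{\big||c_1|-|c_2|\big|}{\sqrt2}\,\varsigma(\gamma).\tag{1}$$

Let $\gamma_s$ be the geodesic with pre-geodesic
$$(e_1\cos s+ie_2\sin s,\ e_2\cos s+ie_1\sin s).$$
For $|s|\le\pi/4$ it has $\theta=|s|$ and $\varsigma=\sin|s|$. Complex conjugation exchanges $\gamma_s$ and $\gamma_{-s}$.

**Remark 2.2.** Lemma 2.1 gives $K(\gamma_0,\gamma_s)=2\max(|\cos s|,|\sin s|)$, which has a kink at $s=\pi/4$. Thus $\delta^2$ is not smooth everywhere, contrary to Theorem 3.1(ii) in the arXiv version of Huckemann (2011a). His strong consistency results do not use smoothness.

**The perturbation model.** An individual is observed $m\ge2$ times:
$$Z_j=\mu_j+\epsilon_j,\qquad \mu_j=e_1\cos t_j+e_2\sin t_j,\qquad -\tau=t_1\le\dots\le t_m=\tau .\tag{2}$$
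Here $0<\tau<\pi/4$, and all real coordinates of all $\epsilon_j$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. So $\sigma$ is measured relative to the size of the true configuration, the true geodesic is $\gamma_0$, and $[e_1]$ is the midpoint of the true path. By unitary invariance, the choice of $e_1,e_2$ loses no generality.

Let $\Xi$ be any measurable choice of a first GPC of $[Z_1],\dots,[Z_m]$. For $m=2$ it is almost surely the unique geodesic through both shapes.

**Definition 2.3.** The sets of *mean geodesics of shapes* and of *mean geodesics of geodesics* are
$$E^{(\rho)}=\operatorname*{argmin}_\gamma\sum_{j=1}^m\mathbb E\,\rho([Z_j],\gamma)^2,\qquad E^{(\delta)}=\operatorname*{argmin}_\gamma\mathbb E\,\delta(\Xi,\gamma)^2 .$$

Equivalently, $E^{(\delta)}$ is the set of maximizers of $\Phi(\gamma)=\mathbb E\,K(\gamma,\Xi)$. As the number of independent individuals grows, the sample versions almost surely lie eventually in any given neighborhood of these sets (Ziezold, 1977; Huckemann, 2011a, Appendix A). Hence a bias of $E^{(\delta)}$ cannot be removed by observing more individuals.

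**Theorem 2.4 (The mean geodesic of shapes).** *In model (2), $E^{(\rho)}=\{\gamma_0\}$ for all $k$, $m$, $\sigma$ and $\tau$.*

*Proof.* Let $Z=\mu+\epsilon$ with $\|\mu\|=1$, let $\gamma$ have poles $a,b$, and put $p=|a^*\mu|^2$, $q=|b^*\mu|^2$. We show that $\mathbb E\rho([Z],\gamma)^2$ is a function of $(p,q)$ with its unique minimum at $p=q=1/2$, that is, at $[\mu]\in\gamma$. This suffices, because only $\gamma_0$ contains all the $[\mu_j]$.

We use the Poisson mixture form of noncentral $\chi^2$ laws. Let $I,J,J'$ be independent Poisson variables with means $p,\ q,\ 1-p-q$, each divided by $2\sigma^2$. Put $l=I+J$ and $n=l+J'$. Given these, $|a^*Z|^2$, $|b^*Z|^2$ and the rest of $\|Z\|^2$ are independent gamma variables with a common scale and shape parameters $1+I$, $1+J$ and $N-2+J'$. By Lemma 2.1,
$$\cos^2\rho=\frac R2\Big(1+\frac1{\cosh w}\Big),\qquad R=\frac{|a^*Z|^2+|b^*Z|^2}{\|Z\|^2},\qquad w=\log\frac{|a^*Z|}{|b^*Z|}.$$
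Conditionally, $R$ and $w$ are independent. The law of $R$ is $\mathrm{Beta}(2+l,N-2+n-l)$, with $R=1$ if $N=2$, and $w$ has density
$$2(l+1)\binom lI e^{(I-J)w}(2\cosh w)^{-l-2}.\tag{3}$$

First fix $p+q$, which fixes the law of $(n,l)$, and condition on $(n,l)$. By (3), $|w|$ increases strictly with $|I-J|$ in the likelihood ratio order. The likelihood ratio of $|I-J|$ relative to the case $p=q$ is proportional to $\cosh\big(\frac12(I-J)\log(p/q)\big)$. If $pq=0$, then $|I-J|$ takes its largest value $l$. So replacing unequal $p,q$ by their average lowers the conditional expectation of $\rho^2$, strictly when $l\ge2$. This settles $N=2$.

Now let $N\ge3$ and $p=q$, and put $s=1/\cosh w$. Averaging (3) over $I$ and using Parseval's identity shows that, given $l$, the density of $w$ is proportional to $s^2Q_l(s)$, where
$$Q_l(s)=\frac1{2\pi}\int_0^{2\pi}(1+s\cos\phi)^l\,d\phi=\sum_j\binom l{2j}\binom{2j}j\Big(\frac s2\Big)^{2j}.$$
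The ratios $\binom{l+1}{2j}/\binom l{2j}$ increase with $j$, so $Q_{l+1}/Q_l$ is nondecreasing. Hence, given $n$, both $s$ and $R$ increase stochastically with $l$, the latter strictly. Since $l$ is binomial with parameters $n$ and $p+q$, the minimum is attained only at $p+q=1$. ∎

## 3 The Ziezold Mean of the Geodesic through Two Shapes

For $\beta\ge0$ define
$$\varphi_\beta(s)=\frac{e^{-\beta^2/s}}{\sqrt{\pi s}},\qquad \frac1{\Lambda(\beta)}=\sup_{s>1}\frac1{s-1}\int_1^s\varphi_\beta(u)\,du .$$
The derivative of $\varphi_\beta$ is positive for $s<2\beta^2$ and negative for $s>2\beta^2$. In particular,
$$\Lambda(\beta)=\sqrt\pi\,e^{\beta^2}\qquad\text{for }\beta^2\le\tfrac12 .$$
The following theorem is proved in Appendix A.

**Theorem 3.1 (The threshold).** *Let $m=2$ and $k\to\infty$. Suppose that $\sigma\ge k^{-C}$ for some constant $C$, that $k\sigma^3\to\lambda\in[0,\infty)$, and that $\tau/\sigma\to\beta\in[0,\infty)$.*

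*(i) If $\lambda<\Lambda(\beta)$, then $E^{(\delta)}=\{\gamma_0\}$ for all large $k$.*

*(ii) If $\lambda>\Lambda(\beta)$, then $E^{(\delta)}=\{\gamma_{\theta_k},\gamma_{-\theta_k}\}$ for all large $k$, where*
$$\frac{\theta_k^2}{\sigma}\to\frac{s_*-1}{\lambda}>0$$
*and $s_*$ is the largest solution of $\lambda\varphi_\beta(s)=1$.*

**Remark 3.2.** For $\beta=0$, the limit in (ii) is $\lambda/\pi-1/\lambda$. For $\beta^2\le1/2$, it tends to zero as $\lambda\downarrow\Lambda(\beta)$, so the two means branch off continuously. For $\beta^2>1/2$ we have $s_*>2\beta^2>1$, so they appear with a jump.

The proof shows why this happens. Tilting $\gamma_0$ by the angle $t\sqrt\sigma$ asymptotically costs $t^2/2$ in $\sqrt k\,\Phi$. It also adds $\lambda t^2/2$ to the variance of $\sqrt k(K_+-K_-)/2$. The maximum $K$ contains the absolute value of this difference, so added variance is rewarded.

**Beyond the threshold.** For $\kappa>0$ put
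$$T_\kappa=1+\sqrt{2\kappa}\,(\xi_1+i\xi_2),\qquad \psi_\kappa=\tfrac12\operatorname{dist}(\arg T_\kappa,\pi\mathbb Z),\qquad \Theta(\kappa)=\arg\mathbb E\,e^{i\psi_\kappa}.$$
The function $\Theta$ is positive and continuous. As $\kappa\to0$, dominated convergence gives $\Theta(\kappa)\sim\sqrt{\kappa/\pi}$. As $\kappa\to\infty$, the angle $\psi_\kappa$ becomes uniform on $[0,\pi/4]$, so $\Theta(\kappa)\to\pi/8$.

**Theorem 3.3 (The size of the bias).** *There is an absolute constant $C$ such that, whenever $m=2$ and $k\sigma^3\ge1$, every $\gamma\in E^{(\delta)}$ satisfies*
$$\big|\theta(\gamma)-\Theta(k\sigma^4)\big|\le C\sqrt{\sigma+\tau}.$$

*Proof.* We may assume that $\sigma+\tau$ is small. Put $\phi=\arg Z_1^*Z_2$, $Y=(Z_1,e^{-i\phi}Z_2)$ and $\ell=\sigma\sqrt{2k}$. The matrix $W=Y^*Y$ is real, so $P'=YW^{-1/2}$ is a pre-geodesic of $\Xi$.

The matrix $W/\ell^2$ is unitarily conjugate to $(Z_i^*Z_j/\ell^2)_{i,j}$. The latter has mean $I+O(\ell^{-2})=I+O(\sigma)$ and entries of variance $O(1/k)$. Hence $\|W/\ell^2-I\|$ is $O(\sigma)$ in $L^2$, and it exceeds $1/2$ with probability $O(1/k)$.

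Let $P$ be any fixed pre-geodesic. On the exceptional event we use $\|P^*P'\|\le1$, and off it the Cauchy–Schwarz inequality. This gives, in $L^1$ and uniformly in $P$,
$$\ell P^*P'=P^*Y+O(\sigma)=P^*(e_1,e^{-i\phi}e_1)+O(\sigma+\tau).$$
Let $\psi=\frac12\operatorname{dist}(\phi,\pi\mathbb Z)$. The numbers $(1\pm ie^{-i\phi})/\sqrt2$ have moduli $\cos\psi\pm\sin\psi$, in some order. Write $\mathbb Ee^{i\psi}=Re^{i\theta_0}$, so that $R\ge1/\sqrt2$ and $0\le\theta_0\le\pi/4$. By (1),
$$\frac{\ell\,\Phi(\gamma)}{\sqrt2\,R}=\cos\theta_0\cos\theta(\gamma)+\sin\theta_0\,\varsigma(\gamma)+O(\sigma+\tau).$$
The main term is at most $\cos(\theta(\gamma)-\theta_0)$, and it equals $1$ at $\gamma_{\theta_0}$. Thus every maximizer satisfies $\theta(\gamma)=\theta_0+O(\sqrt{\sigma+\tau})$.

It remains to compare $\theta_0$ with $\Theta(\kappa)$ for $\kappa=k\sigma^4$. We have
$$Z_1^*Z_2=Z_1^*\mu_2+\sigma\|Z_1\|(\xi_1+i\xi_2),$$
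with $\xi_1,\xi_2$ independent of $Z_1$. Define $T=T_\kappa$ with these variables. Since $\sqrt{2\kappa}=\sigma\ell$,
$$\Big|e^{i\phi}-\frac T{|T|}\Big|\le\frac{2|Z_1^*\mu_2-1|}{|T|}+2\Big|\frac{\|Z_1\|}\ell-1\Big|\Big(1+\frac1{|T|}\Big).$$
The density of $T$ on the disc $|T|\le1/2$ is bounded uniformly in $\kappa$, so $\mathbb E|T|^{-1}$ is bounded. By independence, the right side has expectation $O(\sigma+\tau)$. As $\psi$ is a Lipschitz function of $e^{i\phi}$, we get $\theta_0=\Theta(\kappa)+O(\sigma+\tau)$. ∎

In particular, $\gamma_0$ is eventually not a mean if $\sigma\to0$, $\tau=O(\sigma)$ and $k\sigma^3\to\infty$. If $\sigma,\tau\to0$ and $k\sigma^4\to\infty$, the offset of every mean tends to $\pi/8$.

## 4 The Ziezold Mean of the First GPC of Several Shapes

A few noisy observations in high dimension nearly form a regular simplex (Hall et al., 2005). We therefore begin with the first GPC of such a simplex. Let $\mathbf e=m^{-1/2}(1,\dots,1)^T\in\mathbb C^m$.

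**Lemma 4.1.** *Let $X=(X_1,\dots,X_m)$ consist of $m\ge2$ pre-shapes with $X^*X=c\,(I+\kappa\,\mathbf e\mathbf e^*)$, where $c,\kappa>0$. Put $\bar X=X\mathbf e/\|X\mathbf e\|$.*

*(i) If $m$ is even, every first GPC passes through $[\bar X]$.*

*(ii) If $m$ is odd and $\kappa\le1/(6m)$, every first GPC has $\bar X$ as a pole.*

*In both cases, both poles lie in the span of the $X_j$.*

*Proof.* By Lemma 2.1,
$$\sqrt2\sum_j\cos\rho([X_j],\gamma)=\|X^*a\|_1+\|X^*b\|_1=:A(\gamma).$$
The function $\arccos^2$ is convex and strictly decreasing on $[0,1]$. So if some maximizer of $A$ is equidistant from all the $[X_j]$, Jensen's inequality shows that every first GPC maximizes $A$. In each case we exhibit such a maximizer and show that all maximizers have the stated properties.

(i) Let $\Pi$ be the projection onto the span of the $X_j$. Then $XX^*=c(\Pi+\kappa\bar X\bar X^*)$, so
$$A(\gamma)\le\sqrt m\,(\|X^*a\|+\|X^*b\|)\le\sqrt{2m}\,(\|X^*a\|^2+\|X^*b\|^2)^{1/2}\le\sqrt{2mc(2+\kappa)}.$$
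Let $w$ have entries $\pm m^{-1/2}$ with sum zero. The pre-geodesic $(\bar X,Xw/\sqrt c)$ attains this bound and is equidistant from the $[X_j]$. Conversely, equality forces $\Pi a=a$, $\Pi b=b$ and $|a^*\bar X|^2=|b^*\bar X|^2=1/2$. Hence $[\bar X]\in\gamma$.

(ii) The geodesic with poles $\bar X$ and $(mc)^{-1/2}\sum_je^{2\pi ij/m}X_j$ is equidistant from the $[X_j]$ and has $A=\sqrt{mc}\,(\sqrt{1+\kappa}+1)$. Let $\gamma$ be any geodesic with at least this value.

Choose $u,w\in\mathbb C^m$, with all entries of modulus $m^{-1/2}$, such that $\|X^*a\|_1=\sqrt m\,a^*Xu$ and $\|X^*b\|_1=\sqrt m\,b^*Xw$. After changing the phases of $(a,u)$ and $(b,w)$, the numbers $p=\mathbf e^*u$ and $q=\mathbf e^*w$ lie in $[0,1]$. Put $g=u^*w$ and
$$\varepsilon^2=\|\mathbf e-pu-qw\|^2=1-p^2-q^2+2pq\operatorname{Re}g .$$
The Gram determinant of $\mathbf e,u,w$ equals $\varepsilon^2-|g|^2$, so $\varepsilon^2\ge|g|^2$.

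The Gram matrix $G$ of $Xu/\sqrt c$ and $Xw/\sqrt c$ satisfies
$$\operatorname{tr}G=2+\kappa-\kappa\varepsilon^2+2\kappa pq\operatorname{Re}g,\qquad \det G=1+\kappa-|g|^2-\kappa\varepsilon^2\le(1+\kappa)(1-|g|^2).$$
In particular, $2\sqrt{\det G}\le2\sqrt{1+\kappa}-|g|^2$. Since $a,b$ are orthonormal, $a^*Xu+b^*Xw$ is at most the sum of the singular values of $(Xu,Xw)$. Therefore
$$(\sqrt{1+\kappa}+1)^2\le\operatorname{tr}G+2\sqrt{\det G},$$
which yields
$$|g|^2+\kappa\varepsilon^2\le2\kappa pq\,|g|.\tag{4}$$
Consequently $|g|\le2\kappa$ and $\varepsilon^2\le\kappa p^2q^2$.

Suppose that $pq>0$, and write $\operatorname{ave}$ for the average over $j$. The numbers $z_j=m\bar u_jw_j$ have modulus one and average $g$. The numbers $f_j=\sqrt m\,|pu_j+qw_j|$ lie in $[0,2]$ and satisfy
$$\operatorname{ave}(f_j-1)^2\le\varepsilon^2,\qquad f_j^2=p^2+q^2+2pq\operatorname{Re}z_j .$$
So the variance of the $f_j^2$ is at most $\operatorname{ave}(f_j^2-1)^2\le9\varepsilon^2$. It follows that
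$$\operatorname{ave}(\operatorname{Re}z_j)^2\le\frac{9\varepsilon^2}{4p^2q^2}+|g|^2\le\frac94\kappa+4\kappa^2 .$$
Choose $s_j\in\{\pm1\}$ with $s_j\operatorname{Im}z_j\ge0$. Then $|s_j-\operatorname{Im}z_j|=1-|\operatorname{Im}z_j|\le(\operatorname{Re}z_j)^2$. Because $m$ is odd,
$$\frac1m\le|\operatorname{ave}s_j|\le2\kappa+\frac94\kappa+4\kappa^2<6\kappa,$$
contradicting the hypothesis.

Hence $pq=0$, and (4) gives $g=\varepsilon=0$. Up to order, $u=\mathbf e$ and $w\perp\mathbf e$. The assumption on $A(\gamma)$ now reads $a^*Xu+b^*Xw\ge\|Xu\|+\|Xw\|$. So equality holds, $a=\bar X$ and $b=Xw/\sqrt c$. ∎

**Theorem 4.2 (The parity effect).** *Fix $m\ge2$. Let $k\to\infty$, $k\sigma^2\to r\in(0,\infty)$ and $\tau\to0$. Then, uniformly over $\gamma\in E^{(\delta)}$,*

*(i) $\theta(\gamma)\to0$ if $m$ is even;*

*(ii) $\theta(\gamma)\to\pi/4$ if $m$ is odd and $r\ge3m^2$.*

*Proof.* Let $Z=(Z_1,\dots,Z_m)$ and $X_j=Z_j/\|Z_j\|$. In probability, $Z^*Z\to2rI+m\,\mathbf e\mathbf e^*$. So $X^*X$ tends to a matrix as in Lemma 4.1, with $\kappa=m/(2r)$.

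Let $a',b'$ be poles of $\Xi$, ordered so that $|\bar X^*a'|\ge|\bar X^*b'|$. A unitary map places $X_1,\dots,X_m,a',b'$ in $\mathbb C^{m+2}$. There, the tuples of $m$ pre-shapes and the poles of one of their first GPCs form a compact set. Apply Lemma 4.1 to limit points. It shows that, in probability, the distances of $a',b'$ from the span of the $Z_j$ tend to zero, and
$$(|\bar X^*a'|,|\bar X^*b'|)\to\begin{cases}(1,1)/\sqrt2&\text{in case (i)},\\(1,0)&\text{in case (ii)}.\end{cases}$$

Write $a'=Z\alpha+o_P(1)$ with $\alpha=O_P(1)$ in $\mathbb C^m$. Then $\bar X^*a'=\sqrt{m+2r}\;\mathbf e^*\alpha+o_P(1)$. For any deterministic sequence of unit vectors $z$, we have $z^*Z_j=z^*e_1+o_P(1)$, because $\sigma,\tau\to0$. Hence
$$z^*a'=\sqrt{\frac m{m+2r}}\;(z^*e_1)\,\bar X^*a'+o_P(1),$$
and likewise for $b'$. By (1) and bounded convergence, uniformly in $\gamma$,
$$\sqrt{\frac{m+2r}m}\;\Phi(\gamma)=o(1)+\begin{cases}\cos\theta(\gamma)&\text{in case (i)},\\ \big(\cos\theta(\gamma)+\varsigma(\gamma)\big)/\sqrt2&\text{in case (ii)}.\end{cases}$$
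The first main term equals $1$ at $\gamma_0$. The second is at most $\cos(\theta(\gamma)-\pi/4)$ and equals $1$ at $\gamma_{\pi/4}$. Both assertions follow. ∎

## 5 Consequences for Inference on Shape Dynamics

**An average of oriented geodesics.** Using the order of the observations in time gives a closed-form estimator without these biases. Let $\Pi_j=Z_jZ_j^*/\|Z_j\|^2$ be the Veronese–Whitney embedding of the $j$-th shape, which also underlies the planar Procrustes mean. Put
$$H=i(\Pi_m\Pi_1-\Pi_1\Pi_m).$$
Suppose that $[Z_1]=[x]$ and $[Z_m]=[x\cos d+v\sin d]$ for a pre-geodesic $(x,v)$ with poles $a,b$. Multiplying out gives
$$H=\tfrac12\sin(2d)\,(aa^*-bb^*).\tag{5}$$
So $H$ represents the oriented geodesic through the two shapes, weighted by $\frac12\sin 2d$.

**Proposition 5.1.** *In model (2), $\mathbb EH$ has exactly one positive and one negative eigenvalue, both simple. The corresponding unit eigenvectors are poles of $\gamma_0$.*

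*Proof.* As in Kent and Mardia (1997), invariance gives $\mathbb E\Pi_j=c\mu_j\mu_j^*+c'I$ with $c+Nc'=1$. The Poisson mixture gives $c+c'=\mathbb E\frac{1+n}{N+n}>1/N$, where $n$ is Poisson with mean $1/(2\sigma^2)$. Hence $c>0$. By independence and (5),
$$\mathbb EH=\tfrac12c^2\sin(4\tau)\,(a_0a_0^*-b_0b_0^*),$$
where $a_0,b_0$ are poles of $\gamma_0$. ∎

**Conclusion.** For model (2) we obtain the following.

(a) The two mean geodesics can differ, and when they do, it is the mean geodesic of shapes that is correct.

(b) Two groups can follow the same geodesic, with the same noise, and have different Ziezold mean geodesics. Let $k\to\infty$, $k\sigma^2\to r\in[27,\infty)$ and $\tau/\sigma\to\beta<\infty$. With two observations per individual, the mean is eventually exactly $\gamma_0$, by Theorem 3.1(i) with $\lambda=0$. With three observations, its offset tends to $\pi/4$.

(c) Growth along a single geodesic does not ensure a unique Ziezold mean geodesic, which the central limit theorem behind the test for common geodesics requires.

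(d) The extreme eigenvectors of the sample average of $H$ give a strongly consistent estimator of $\gamma_0$, for every $k$ and $\sigma$.

## 6 Discussion

The failures found here occur when the total noise $2N\sigma^2$ is larger than the squared size of the true configuration. They cast no doubt on the poplar analysis of Huckemann (2011a), which uses four landmarks. They do show that the theorem of Kent, Mardia and Le, valid at every noise level, has no counterpart for the Ziezold mean of fitted geodesics.

Several cases remain open. Theorem 3.1 does not cover fixed $k$, the critical value $\lambda=\Lambda(\beta)$, or $\tau/\sigma\to\infty$. We do not know the least number of landmarks at which $\gamma_0$ can fail to be the mean. Theorem 4.2 determines only the offset of the mean, and we have not optimized the constant $3m^2$. Finally, the results concern the Ziezold distance between unparametrized geodesics. Hierarchical models that average time-parametrized geodesics, such as that of Nava-Yazdani et al. (2022), need a separate analysis.

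## A Proof of Theorem 3.1

**Notation.** Put
$$S=\frac{Z_1+Z_2}{2\sigma}=\alpha e_1+G,\qquad D=\frac{Z_2-Z_1}{2\sigma}=\nu e_2+G'.$$
Here $\alpha=\cos\tau/\sigma$ and $\nu=\nu_k=\sin\tau/\sigma\to\beta$, and all real coordinates of $G,G'$ are independent $\mathcal N(0,1/2)$. From now on we treat $\nu$ as a free real parameter, with $\Xi$ the geodesic through $[S-D]$ and $[S+D]$. Define positive numbers $\ell,h,u$ by
$$\ell^2=N+\alpha^2,\qquad h^4=\alpha^{-2}+N^{-1},\qquad u=h\sqrt N/\alpha .$$
Then
$$h^{-2}=\alpha\sqrt N/\ell,\qquad \ell/\alpha^2=uh,\qquad h=O(k^{-1/6}),\qquad u^4=\frac{N^2}{\alpha^6}+\frac N{\alpha^4}\to\lambda^2 .$$

A unitary map fixing $e_1,e_2$ preserves $\Phi$, and such a map moves any given geodesic into $\mathbb C^4=\operatorname{span}(e_1,\dots,e_4)$. Let $\mathcal P$ be the manifold of pairs $(y,v)$ of vectors in $\mathbb C^4\cap e_1^\perp$ with $\|v\|=1$ and $\operatorname{Re}v^*y=0$. Write $v^*y=it$. Put $U_y=\exp(ye_1^*-e_1y^*)$, and let $\gamma(y,v)$ have the pre-geodesic $(U_ye_1,U_yv)$. Note that $\gamma(ise_2,e_2)=\gamma_s$.

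Every geodesic $\gamma$ in $\mathbb C^4$ equals some $\gamma(y,v)$ with $\|y\|=\theta(\gamma)$. To see this, take $U_ye_1$ to represent a point of $\gamma$ nearest to $[e_1]$. The first order condition for a nearest point is $\operatorname{Re}v^*y=0$.

Define
$$\Psi_k(y,v,\nu)=\sqrt N\big(\Phi(\gamma(hy,v))-\Phi(\gamma_0)\big).$$
This function has the following symmetries.

- It is even in $v$. It is even in $\nu$, since $D\mapsto-D$ leaves $\Xi$ unchanged. It is then also even in $y$, by applying $\operatorname{diag}(1,-1,\dots,-1)$.
- It is invariant under complex conjugation of $(y,v)$, and under unitary maps of $\mathbb C^4$ fixing $e_1,e_2$.
- At $\nu=0$ it is invariant under all unitary maps of $\mathbb C^4$ fixing $e_1$.

**Lemma A.1.** *(i) The functions $\Psi_k$ are smooth. They converge with all derivatives, locally uniformly on $\mathcal P\times\mathbb R$, to $\Psi(y,v,\nu)-\Psi(0,e_2,\nu)$, where*
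$$\Psi(y,v,\nu)=-\tfrac12\|y\|^2+\mathbb E\Big|\nu\operatorname{Re}v_2+\sqrt{(1+\lambda t^2)/2}\;\xi\Big| .$$
*(ii) Uniformly over $\gamma\in E^{(\delta)}$, we have $\theta(\gamma)=O(h)$.*

*Proof.* Let $\omega\in\mathbb C^8$ collect the first four coordinates of $G$ and $G'$. Define $\zeta=(\zeta_1,\zeta_2,\zeta_3)$, which is independent of $\omega$, by
$$\sum_{j>4}|G_j|^2=N+\sqrt N\zeta_1,\qquad \sum_{j>4}|G'_j|^2=N+\sqrt N\zeta_2,\qquad \sum_{j>4}\bar G_jG_j'=\sqrt N\zeta_3 .$$
For $\gamma$ in $\mathbb C^4$, the noise enters $K(\gamma,\Xi)$ only through $(\omega,\zeta)$. The variable $\eta=u\operatorname{Im}\zeta_3$ has bounded moments of every order and tends in law to $\mathcal N(0,\lambda/2)$.

Put $L=\log k$ and $B=\{\|\omega\|>L\}\cup\{\|\zeta\|>L\}$. Bernstein's inequality gives $\mathbb P(B)=O(e^{-cL^2})$ for some $c>0$. This is smaller than every power of $k$.

Consider the region where $\|\omega\|\le2L$, $\|\zeta\|\le L$, $\nu$ is bounded, and $\|y\|$ is at most a fixed power of $L$. There, write $O^*(c_k)$ for a function that is smooth in $(y,v,\nu,\omega)$ and each of whose derivatives, including that of order zero, is bounded by $c_k$ times a power of $L$, uniformly in $\zeta$. Such terms obey the usual rules for sums, products and Taylor expansions.

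*Step 1: a pre-geodesic of $\Xi$.* We have
$$\|S\|^2=\ell^2+O^*(\ell),\qquad\|D\|^2=N+O^*(\sqrt N),\qquad S^*D=\sqrt N\zeta_3+O^*(\alpha)=O^*(\ell).$$
So $\|S\|^2-\|D\|^2=\alpha^2(1+O^*(h))$. Define
$$\psi=\frac12\arctan\frac{2\operatorname{Im}S^*D}{\|S\|^2-\|D\|^2}=\frac{\operatorname{Im}S^*D}{\alpha^2}\big(1+O^*(h)\big).$$
Then $\psi=O^*(\ell/\alpha^2)=O^*(h)$ and $\alpha\sin\psi=\eta/h+O^*(1)$. Put
$$\tilde S=S\cos\psi-iD\sin\psi,\qquad\tilde D=D\cos\psi-iS\sin\psi .$$
Then $\tilde S\pm\tilde D=e^{\mp i\psi}(S\pm D)$, and by the choice of $\psi$, $\tilde S^*\tilde D=\operatorname{Re}S^*D$ is real. So Gram–Schmidt applied to $(\tilde S,\tilde D)$ gives a pre-geodesic $(x',v')$ of $\Xi$. Moreover,
$$\|\tilde S\|^2-\|S\|^2=\|D\|^2-\|\tilde D\|^2=\sin2\psi\operatorname{Im}S^*D-\sin^2\psi\,(\|S\|^2-\|D\|^2),$$
which is $O^*(\ell^2/\alpha^2)=O^*(Nh^4)$. Hence
$$\|\tilde S\|=\ell\,(1+O^*(h^2)),\qquad \varrho:=\frac{\tilde S^*\tilde D}{\|\tilde S\|^2}=O^*(1/\ell),\qquad\|\tilde D-\varrho\tilde S\|=\sqrt N(1+O^*(h^2)).$$
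In the first four coordinates this gives
$$\sqrt Nx'=h^{-2}e_1+R,\qquad\sqrt Nv'=D+\big(-i\eta/h+O^*(1)\big)e_1+O^*(h),\tag{6}$$
where $R=O^*(1)$ does not depend on $(y,v)$.

*Step 2: expansion of $K$.* The vectors $x=U_{hy}e_1=e_1+O^*(h)$ and $w=U_{hy}v=v+O^*(h)$ satisfy
$$x^*e_1=1-\tfrac12h^2\|y\|^2+O^*(h^4),\qquad w^*e_1=-iht+O^*(h^3).$$
By (6),
$$\begin{aligned}\sqrt Nx^*x'&=h^{-2}+R_1-\tfrac12\|y\|^2+O^*(h),&\sqrt Nx^*v'&=-i\eta/h+O^*(1),\\ \sqrt Nw^*x'&=-it/h+O^*(1),&\sqrt Nw^*v'&=v^*D-t\eta+O^*(h).\end{aligned}$$
The four inner products of poles are
$$\tfrac12\big(x^*x'+\varepsilon\varepsilon'\,w^*v'+i\varepsilon'\,x^*v'-i\varepsilon\,w^*x'\big),\qquad\varepsilon,\varepsilon'=\pm1,$$
and $K_\pm$ is the sum of the two moduli with $\varepsilon\varepsilon'=\pm1$. After multiplication by $\sqrt N$, each has real part $h^{-2}(\frac12+O^*(h))$ and imaginary part $O^*(1)$. Its modulus therefore equals its real part up to $O^*(h^2)$. The last two terms cancel in each sum. Taking the maximum gives
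$$\sqrt NK=h^{-2}+\operatorname{Re}R_1-\tfrac12\|y\|^2+|W|+O^*(h),\tag{7}$$
where $W=V+O^*(h)$ and $V=\operatorname{Re}v^*D-t\eta$.

*Step 3: taking expectations.* Let $\chi=\chi_0(\omega/L)\,1\{\|\zeta\|\le L\}$. Here $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $(y,v,\nu)$ range over a compact set.

Consider first $\mathbb E(1-\chi)K$. Locally write $(x,w)=(Ue_1,Ue_2)$, where $U\in U(4)$ depends smoothly on $(y,v)$, with derivatives bounded uniformly in $k$. Use the first four coordinates of $U^{-1}S$ and $U^{-1}D$ as integration variables. By unitary invariance, the bounded factor $K$ then no longer depends on $(y,v,\nu)$. All derivatives fall on $1-\chi$ and on the Gaussian density. They produce factors polynomial in $\alpha$ and $\|\omega\|$, and the integrand vanishes off $B$. Since $\alpha\le k^C$, the function $\sqrt N\,\mathbb E(1-\chi)K$ tends to zero with all derivatives. The same substitution without a cutoff shows that $\Psi_k$ is smooth.

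In $\sqrt N\,\mathbb E\chi K$ we insert (7). The first two terms cancel in $\Psi_k$, so only $|W|$ needs attention. The real gradient of $V$ with respect to $\omega$ has norm $1$, so $\|\nabla W\|\ge1/2$ for large $k$. Let $f$ be smooth and supported in $\|\omega\|\le2L$, and let $\partial$ be a derivative with respect to a parameter. Integration by parts, as in Malliavin calculus, gives
$$\partial\int|W|f\,d\omega=\int|W|\Big(\partial f-\operatorname{div}\frac{f\,\partial W\,\nabla W}{\|\nabla W\|^2}\Big)d\omega .$$
Iterate this, starting with $f$ equal to $\chi$ times the Gaussian density. Each derivative of $\mathbb E\chi|W|$ becomes the expectation of $|W|$ times a polynomial in $\omega$, in $\|\nabla W\|^{-2}$ and in derivatives of $\chi$ and $W$. This polynomial vanishes off the support of $\chi$. Replacing $W$ by $V$ therefore changes the derivative by at most $h$ times a power of $L$.

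The same identity holds for $V$ and $1-\chi$, by Gaussian decay. It shows that $\mathbb E(1-\chi)|V|$ tends to zero with all derivatives. Finally,
$$\mathbb E|V|=\mathbb E\,g(\nu\operatorname{Re}v_2-t\eta),\qquad g(c)=\mathbb E|c+\xi/\sqrt2|.$$
The function $g$ is smooth, and all its derivatives of positive order are bounded. The convergence of $\eta$ now proves (i).

*Step 4: localization.* Let $\gamma$ be any geodesic in $\mathbb C^4$. Off $B$, (6) shows that the first four coordinates of $\sqrt N$ times the poles of $\Xi$ are $h^{-2}(1\pm h\eta)e_1/\sqrt2+O^*(1)$. By (1), there is a constant $C_1$ such that, uniformly in $\gamma$,
$$\sqrt N\,\Phi(\gamma)=h^{-2}\cos\theta(\gamma)+O\big(h^{-1}\theta(\gamma)+L^{C_1}\big).$$
Comparison with $\gamma_0$ shows that a maximizer is $\gamma(hy,v)$ with $\|y\|=\theta(\gamma)/h$ at most a fixed power of $L$. Thus (7) applies and gives
$$0\le\Psi_k(y,v,\nu_k)\le-\tfrac12\|y\|^2+O(1+\|y\|).$$
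Hence $\|y\|=O(1)$, which is (ii). ∎

**The limit function.** Put $F(t,c)=-t^2/2+\mathbb E\big|c+\sqrt{(1+\lambda t^2)/2}\,\xi\big|$. Then
$$\Psi(y,v,\nu)=-\tfrac12\|y-itv\|^2+F(t,\nu\operatorname{Re}v_2).\tag{8}$$
The function $\mathbb E|c+\sqrt{s/2}\,\xi|$ is even in $c$. Its second derivative in $c$ is $2\varphi_{|c|}(s)$, and by the heat equation its derivative in $s$ is $\varphi_{|c|}(s)/2$. Therefore $\partial_cF>0$ for $c>0$, and
$$2\big(F(t,\beta)-F(0,\beta)\big)=-t^2+\int_1^{1+\lambda t^2}\varphi_\beta(s)\,ds.\tag{9}$$

If $\lambda<\Lambda(\beta)$, then (9) is at most $-(1-\lambda/\Lambda(\beta))t^2$. So $t_*:=0$ is the unique maximizer of $F(\cdot,\beta)$, and it is nondegenerate.

If $\lambda>\Lambda(\beta)$, then (9) is positive somewhere and tends to $-\infty$ as $|t|\to\infty$. At a maximizer, $s=1+\lambda t^2>1$ satisfies $\lambda\varphi_\beta(s)=1$, and $\lambda\varphi_\beta>1$ somewhere in $(1,s)$. So $s$ lies on the decreasing branch of $\varphi_\beta$. That is, $s=s_*$ and $\varphi_\beta'(s_*)<0$. The maximizers are $\pm t_*$ with $t_*:=\sqrt{(s_*-1)/\lambda}$, and they are nondegenerate.

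**The maximizers for large $k$.** By Lemma A.1(ii), it suffices to maximize $\Psi_k(\cdot,\cdot,\nu_k)$ over a fixed large compact set. We claim that, for large $k$, all maximizers are of the form $(\pm y_k,\pm v_k)$. Here $(y_k,v_k)$ tends to $(it_*e_2,e_2)$ and is the only maximizer in a fixed neighborhood of that point.

Suppose that $\beta>0$. The function $\operatorname{Re}v_2$ has a nondegenerate maximum at $e_2$ on the unit sphere. By (8), the maximizers of $\Psi(\cdot,\cdot,\beta)$ are $(\pm it_*e_2,\pm e_2)$, and they are nondegenerate. The claim follows from $C^2$ convergence and evenness in $y$ and $v$.

Suppose that $\beta=0$. Then the maximizers of $\Psi(\cdot,\cdot,0)$ are all the pairs $(\pm it_*v,v)$, and they are nondegenerate in $y$ for fixed $v$. For small $|\nu|$ and large $k$, the function $\Psi_k(\cdot,v,\nu)$ therefore has a unique maximizer in a fixed small ball around $it_*v$. Let $M_k(v,\nu)$ be its value there. By the implicit function theorem, the maximizer and the value are smooth in $(v,\nu)$ and converge with all derivatives.

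By the symmetries, both are even in $\nu$, and $M_k(v,0)$ does not depend on $v$. So maximizing $M_k(\cdot,\nu_k)$ is the same as maximizing
$$\frac{M_k(v,\nu_k)-M_k(v,0)}{\nu_k^2}=\int_0^1(1-s)\,\partial_\nu^2M_k(v,s\nu_k)\,ds .$$
The maximizing $y$ has zero derivative in $\nu$ at $\nu=0$. Hence this expression converges, in $C^2$ on the sphere, to
$$\varphi_0(1+\lambda t_*^2)\,(\operatorname{Re}v_2)^2+\text{const}.$$
The only maximizers of the limit are $\pm e_2$, and they are nondegenerate. This proves the claim.

By local uniqueness, $(y_k,v_k)$ is fixed by every symmetry that fixes $(it_*e_2,e_2)$. The unitary maps fixing $e_1,e_2$ give $y_k,v_k\in\mathbb Ce_2$. The map $(y,v)\mapsto(-\bar y,\bar v)$ then gives $v_k=e_2$ and $y_k=it_ke_2$, with real $t_k\to t_*$. If $t_*=0$, the map $y\mapsto-y$ gives $t_k=0$.

The means in $\mathbb C^4$ are therefore exactly $\gamma_{\pm ht_k}$. These are fixed by all unitary maps of $\mathbb C^N$ fixing $e_1,e_2$, so there are no other means. This proves (i). In case (ii) we have $\lambda>0$, so $h^2\sim\sigma$, and $\theta_k=ht_k$ satisfies $\theta_k^2/\sigma\to t_*^2$. ∎
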